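\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\sgda}{\textsf{SGDA}}
\newcommand{\sgd}{\textsf{SGD}}
\newcommand{\Grad}{\#\textsc{Grad}}
\newcommand{\dom}{\operatorname{dom}}

\title{A One-Step Proof for Vanilla SGDA in Heavy-Tailed\\ Nonconvex Stochastic Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
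Gradient noise in min-max learning problems may have only a finite $p$-th moment, $p\in(1,2]$. Zhu, Xu and Ji recently proved that stochastic gradient descent ascent (\sgda) still converges under such noise, without clipping or normalization. On nonconvex-strongly-concave (NC-SC) problems with condition number $\kappa$, it needs $\mathcal O(\kappa^{3p/(2p-2)}\eps^{-2p/(p-1)})$ stochastic gradients. Their proof unrolls a recursion for the dual error and estimates three martingale sums. We give a short, self-contained proof that examines a single iteration. We add the past squared gradients to a standard potential and show that the $p/2$-th power of the total grows, in expectation, by at most a constant per step. This yields the full theorem, with a better dependence on the initial dual error. The same device recovers the leading term of their bound for nonconvex-concave (NC-C) problems.
\end{abstract}

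\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y),
\end{equation}
with $f$ smooth and possibly nonconvex in $x$. Adversarial training and AUC maximization are typical sources of such problems. The basic algorithm is \textit{stochastic gradient descent ascent}, which moves both variables at once along estimates $g_{x,t}$ and $g_{y,t}$ of the partial gradients at $(x_t,y_t)$:
\begin{equation}\label{eq:sgda}
x_{t+1}=x_t-\eta_x g_{x,t},\qquad y_{t+1}=y_t+\eta_y g_{y,t}. \tag{\sgda}
\end{equation}
Its classical analysis~\cite{LJJ} takes expectations of squared gradient errors. These expectations can be infinite under \textit{heavy-tailed} noise, which has a bounded $p$-th moment for some $p\in(1,2]$ and has been observed in the training of attention models~\cite{Zhang}.

Zhu, Xu and Ji~\cite{ZXJ} showed that \sgda{} nevertheless needs no modification. Their main result, \cite[Theorem 3.3]{ZXJ}, bounds its complexity when $f(x,\cdot)$ is strongly concave. The proof bounds the accumulated primal gradients and the accumulated dual errors in terms of each other. Three martingale sums appear, two of them with geometric weights. Each is treated with the inequalities of Jensen, von Bahr--Esseen, H\"older and Young, and the resulting terms are absorbed into the left-hand sides. Without noise, on the other hand, one inequality for one potential is enough~\cite{CZXL}. This suggests the following question.

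\begin{center}
\textit{Q: Does the heavy-tailed complexity of \sgda, including its dependence on $\kappa$,\\ follow from an inequality about a single iteration?}
\end{center}

\subsection{Contributions}
We show that it does.
\begin{itemize}
\item \textit{In the NC-SC setting,} Theorem~\ref{thm:sc} contains \textbf{\cite[Theorem 3.3]{ZXJ} at full strength}. The proof adds two pathwise inequalities and takes one conditional expectation, using a moment inequality that we prove in a few lines. It also replaces the initial dual error $\delta_1$ by $\delta_1/\sqrt\kappa$.
\item \textit{In the NC-C setting,} Theorem~\ref{thm:c} applies the same device and recovers the leading term of the companion result \cite[Theorem 3.6]{ZXJ}. Our lower-order terms differ (Remark~\ref{rem:lower}). The proof of Theorem~\ref{thm:sc} does not use this part.
\end{itemize}
We do not revisit the lower bound or the trust-region methods of~\cite{ZXJ}.

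\subsection{Related Work}

\paragraph{Stochastic min-max optimization}
Lin, Jin and Jordan~\cite{LJJ} analyzed two-timescale \sgda{} under bounded variance in both settings. Chen, Zhou, Xu and Liang~\cite[Proposition 2]{CZXL} studied the deterministic method through a potential made of the primal function and the squared distance to the best response. Our potential starts from theirs, with a different weight. Our form of the descent inequality, which keeps the squared step length, is familiar from~\cite{PAGE}. Under heavy-tailed noise, Ha~\cite{Ha} and Liu and Luo~\cite{LL} analyze methods that clip or normalize gradients. For unmodified \sgda, the proof in~\cite{ZXJ} is the only earlier one we know.

\paragraph{Unmodified gradient methods under heavy-tailed noise}
Fatkhullin, H\"ubler and Lan~\cite{FHL} and Liu~\cite{Liu} obtained the complexity $\mathcal O(\eps^{-2p/(p-1)})$ for \sgd{} on smooth nonconvex functions. The criterion~\eqref{eq:criterion} below comes from~\cite{Liu}, on which~\cite{ZXJ} builds. Raising a quadratic potential to the power $p/2$ is also a known idea: see~\cite[Theorem 3.2]{FHL} for convex \sgd{} and Nguyen et al.~\cite{NNNM} for almost sure convergence of stochastic approximation. Adding the accumulated decrease to a potential goes back at least to Robbins and Siegmund~\cite{RS}. Our moment inequality is the reflection argument behind the von Bahr--Esseen inequality~\cite{vBE}, applied with one extra coordinate. What we add is the observation that these ideas give a one-step proof for \sgda{} once the accumulated decrease is placed \emph{inside} the power.

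\section{Preliminaries}

\paragraph{Notations:}
All norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In the complexity statements, $C$ may depend on $p$, but only through a rescaling of $\eps$ by an absolute factor. The same rescaling is implicit in~\cite{ZXJ}. The primal function is $\Phi(x)=\max_y f(x,y)$. We assume that $\Phi^\star=\inf\Phi$ is finite and put $\Delta_t=\Phi(x_t)-\Phi^\star$.

\begin{assum}\label{as:basic}
The gradient $\nabla f$ is $L$-Lipschitz. There are $p\in(1,2]$ and $\sigma>0$ such that, for all $(x,y)$ and each block $z\in\{x,y\}$,
\[
\E_\xi\nabla_z f(x,y,\xi)=\nabla_z f(x,y),\qquad
\E_\xi\norm{\nabla_z f(x,y,\xi)-\nabla_z f(x,y)}^p\le\sigma^p .
\]
\end{assum}

The starting point $(x_1,y_1)$ is deterministic. Iteration $t$ draws $B$ fresh independent samples, and we set
\[
g_{z,t}=\frac1B\sum_{i=1}^B\nabla_z f(x_t,y_t,\xi_{t,i}),\qquad
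\zeta_{z,t}=g_{z,t}-\nabla_z f(x_t,y_t),\qquad z\in\{x,y\}.
\]
The errors $\zeta_{x,t}$ and $\zeta_{y,t}$ may depend on each other. We write $\E_t$ for expectation conditional on the \emph{past}, meaning the samples of iterations $1,\dots,t-1$. We often use that $s\mapsto s^{p/2}$ is increasing, concave and subadditive on $[0,\infty)$.

\section{Convergence of \sgda{} under heavy-tailed noise}\label{sec:results}

\subsection{NC-SC min-max problems}

\begin{assum}\label{as:sc}
For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave.
\end{assum}

Let $\kappa=L/\mu\ge1$, let $y^\star(x)$ be the maximizer of $f(x,\cdot)$, and let $\delta_t=\norm{y_t-y^\star(x_t)}$. We need three standard deterministic facts (cf.~\cite{LJJ}), which are proved in Appendix~\ref{app:supp}.

\begin{lemma}\label{lem:standard}
Under Assumptions~\ref{as:basic} and~\ref{as:sc}, the following hold.
\begin{itemize}
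\item[(a)] The map $y^\star$ is $\kappa$-Lipschitz.
\item[(b)] $\nabla\Phi(x)=\nabla_x f(x,y^\star(x))$, and $\Phi(x+d)\le\Phi(x)+\inner{\nabla\Phi(x)}{d}+\kappa L\norm d^2$.
\item[(c)] $\norm{y+\eta\nabla_y f(x,y)-y^\star(x)}^2\le(1-\mu\eta)\norm{y-y^\star(x)}^2$ for $0<\eta\le1/L$.
\end{itemize}
\end{lemma}

\begin{definition}\label{def:grad}
$\Grad(\eps)$ is the least number $BT$ of stochastic gradients with which the algorithm achieves $\E[\frac1T\sum_{t=1}^T\norm{\nabla\Phi(x_t)}]\le\eps$.
\end{definition}

By the Cauchy--Schwarz and Jensen inequalities, it is enough to achieve
\begin{equation}\label{eq:criterion}
\E\Big[\Big(\frac1T\sum_{t=1}^T\norm{\nabla\Phi(x_t)}^2\Big)^{p/2}\Big]\le\eps^p .
\end{equation}

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:basic} and~\ref{as:sc} hold, and run \sgda{} with $0<\eta_y\le1/L$ and $0<\eta_x\le\eta_y/(5\kappa^2)$. For all $T,B\ge1$,
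\begin{equation}\label{eq:main}
\E\Big[\Big(\sum_{t=1}^T\norm{\nabla\Phi(x_t)}^2\Big)^{p/2}\Big]
\le\Big(\frac{2\Delta_1}{\eta_x}+\frac{4\kappa L\delta_1^2}{\eta_y}\Big)^{p/2}
+\frac{28\,\kappa^{p/2}\sigma^p\,T}{B^{p-1}} .
\end{equation}
Suppose also that $\eta_y\asymp1/L$ and $\eta_x\asymp1/(\kappa^2L)$. Let $R\ge\max\{\sqrt{L\Delta_1},\,L\delta_1/\sqrt\kappa\}$ and $0<\eps\le\kappa R$. Then~\eqref{eq:criterion} holds with
\begin{equation}\label{eq:TB}
T\asymp\frac{\kappa^2R^2}{\eps^2},\qquad
B\asymp\max\Bigg\{\frac{\kappa^{\frac{4-p}{2(p-1)}}R^{\frac{2-p}{p-1}}\sigma^{\frac p{p-1}}}{\eps^{\frac2{p-1}}},\,1\Bigg\},
\end{equation}
and therefore
\begin{equation}\label{eq:complexity}
\Grad(\eps)\lesssim\max\Bigg\{\frac{\kappa^{\frac{3p}{2(p-1)}}(\sigma R)^{\frac p{p-1}}}{\eps^{\frac{2p}{p-1}}},\ \frac{\kappa^2R^2}{\eps^2}\Bigg\}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:sc}.

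\paragraph{Comparison with related work}
The choice $R=\max\{\sqrt{L\Delta_1},L\delta_1\}$ gives exactly the iteration count, batch size and complexity of~\cite[Theorem 3.3]{ZXJ}. The step sizes used in that proof, $\eta_y=1/(2L)$ and $\eta_x=1/(1156\kappa^2L)$, satisfy our conditions. The smallest admissible $R$ gives a better bound when the initial dual error dominates.

\subsection{NC-C min-max problems}

Now let $\X\subseteq\R^{d_x}$ be closed and convex, and let $h$ be a proper closed convex function of $y$. In this setting we put
\[
\widehat f(x,y)=f(x,y)-h(y),\qquad \Phi(x)=\max_y\widehat f(x,y),\qquad \Phi^\star=\inf_{\X}\Phi>-\infty .
\]
The method starts in $\X\times\dom h$, uses $B=1$, and performs a projected and a proximal step:
\begin{equation}\label{eq:prox}
x_{t+1}=\Pi_\X(x_t-\eta_xg_{x,t}),\qquad y_{t+1}=\operatorname{prox}_{\eta_yh}(y_t+\eta_yg_{y,t}).
\end{equation}

\begin{assum}\label{as:c}
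There are $D,G>0$ such that $\dom h$ has diameter at most $D$ and, on $\X\times\dom h$, the function $f$ is concave in $y$ and satisfies $\norm{\nabla_xf}\le G$.\footnote{If $\X$ has an interior point, the last condition is equivalent to the $G$-Lipschitz continuity assumed in~\cite{ZXJ}. Otherwise, restrict $f$ to the affine hull of $\X$ and project the stochastic gradients accordingly. The iterates do not change.}
\end{assum}

The function $\Phi+\frac L2\norm\cdot^2$ is a supremum of convex functions, hence convex. So the \textit{Moreau envelope}
\[
\varphi(x)=\min_{x'\in\X}\{\Phi(x')+L\norm{x'-x}^2\}
\]
is attained at a unique point $x^+$, and stationarity is measured by $\nabla\varphi(x)=2L(x-x^+)$; see~\cite{DD}. We define $\Grad(\eps,2L)$ as in Definition~\ref{def:grad}, with $\nabla\varphi$ in place of $\nabla\Phi$. Let $\gamma_t=\Phi(x_t)-\widehat f(x_t,y_t)\ge0$ and $H=G(G+\sigma)$.

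\begin{theorem}\label{thm:c}
Let Assumptions~\ref{as:basic} and~\ref{as:c} hold, and run~\eqref{eq:prox} with $\eta_x>0$ and $0<\eta_y\le1/(2L)$. For all $T\ge1$,
\begin{equation}\label{eq:mainc}
\begin{aligned}
\Big(\E\Big[\Big(\frac1T\sum_{t=1}^T\norm{\nabla\varphi(x_t)}^2\Big)^{p/2}\Big]\Big)^{2/p}
\lesssim{}&\frac{\Delta_1}{\eta_xT}+LD\sqrt{\frac{H\eta_x}{\eta_y}}+LD^{2-p}\sigma^p\eta_y^{p-1}\\
&+L\Big(\frac{\gamma_1}{T}+\frac{D^2}{\eta_yT}+H\eta_x+\sigma^2\eta_xT^{\frac2p-1}\Big).
\end{aligned}
\end{equation}
If $\Delta_1>0$ and $\eps$ is sufficiently small in terms of the problem parameters, the step sizes~\eqref{eq:stepsc} give
\begin{equation}\label{eq:complexityc}
\Grad(\eps,2L)\lesssim\Delta_1H(D\sigma)^{\frac p{p-1}}L^{\frac{2p-1}{p-1}}\,\eps^{-\frac{6p-4}{p-1}} .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:c}.

\begin{remark}\label{rem:lower}
The bound~\eqref{eq:complexityc} is the leading term derived in the proof of~\cite[Theorem 3.6]{ZXJ}. We do not claim the lower-order terms stated there. The proof of~\cite[Lemma A.4]{ZXJ} replaces $\sum_t\norm{\zeta_{x,t}}^2$ by $T$ times one summand, and so bounds $\E[(\sum_t\norm{\zeta_{x,t}}^2)^{p/2}]$ by $T^{p/2}\sigma^p$. This expectation can be of order $T\sigma^p$: take independent symmetric errors that have size $\sigma T^{1/p}$ with probability $1/T$ and vanish otherwise. The last term of~\eqref{eq:mainc} accounts for this and does not affect the leading order.
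\end{remark}

\subsection{Proof sketches of Theorems~\ref{thm:sc} and~\ref{thm:c}}

\paragraph{Proof sketch of Theorem~\ref{thm:sc}}
Consider
\begin{equation}\label{eq:W}
W_t=\frac{2\Delta_t}{\eta_x}+\frac{4\kappa L}{\eta_y}\,\delta_t^2+\sum_{s<t}\norm{\nabla\Phi(x_s)}^2 .
\end{equation}
Without noise, $W_t$ does not increase. With noise, the same calculation gives
\[
W_{t+1}\le A+\norm{u+Z}^2+2\norm{\zeta_{x,t}}^2,\qquad A\ge0,\qquad A+\norm u^2\le W_t,
\]
where $A$ and $u$ depend only on the past, and $Z$ is $\zeta_{y,t}$ times a constant of size at most $\sqrt{6\kappa}$. We never expand this square. Instead, we read $(A+\norm{u+Z}^2)^{p/2}$ as the $p$-th power of the length of $(\sqrt A,\,u+Z)$. A centered perturbation raises the mean of such a power by at most $2\E\norm Z^p$. Thus $\E W_t^{p/2}$ grows at most linearly in $t$, which is~\eqref{eq:main}.

It matters that the sum in~\eqref{eq:W} is inside the power. Linearizing the power of the first two terms alone would multiply each squared gradient by a random weight, as happens to the suboptimality gaps in~\cite[Theorem 3.2]{FHL}. Here the sum is simply part of $A$.

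\paragraph{Proof sketch of Theorem~\ref{thm:c}}
By its definition, the envelope $\varphi(x_{t+1})$ is already bounded by an expression of the form $A+\norm{u+Z}^2$. The same argument therefore applies, with an extra drift caused by the gaps $\gamma_t$. These are controlled in mean by the block argument of~\cite{LJJ}, as in~\cite{ZXJ}.

\section{Conclusion and Future work}

The heavy-tailed guarantee for \sgda{} follows from its noise-free potential inequality and one elementary moment bound. The argument needs only a nonnegative potential in which the noise enters through squared norms. It would be natural to try it on momentum, extragradient and bilevel methods. We leave open whether the power of $\kappa$ in~\eqref{eq:complexity} is tight for \sgda.

\appendix

\section{Missing proofs in Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

We use one probabilistic lemma and one pathwise lemma.

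\begin{lemma}\label{lem:moment}
Let $A\ge0$ and $u\in\R^d$, and let $Z$ be a centered random vector with $\E\norm Z^p<\infty$. Then
\[
\E\big[(A+\norm{u+Z}^2)^{p/2}\big]\le(A+\norm u^2)^{p/2}+2\,\E\norm Z^p .
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=(A+\norm{u+z}^2)^{p/2}=\norm{(\sqrt A,\,u+z)}^p$. Concavity of $s^{p/2}$, the parallelogram law and subadditivity give
\[
\psi(Z)+\psi(-Z)\le2(A+\norm u^2+\norm Z^2)^{p/2}\le2\psi(0)+2\norm Z^p .
\]
Since $\psi$ is convex, $\E\psi(-Z)\ge\psi(0)$. Take expectations and subtract.
\end{proof}

Apply the lemma conditionally with $A=0$, adding the $B$ independent errors of a batch one at a time. Their sum has $p$-th moment at most $2B\sigma^p$, so
\begin{equation}\label{eq:batch}
\E_t\norm{\zeta_{z,t}}^p\le2\sigma^p/B^{p-1},\qquad z\in\{x,y\}.
\end{equation}

\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:sc}, define $W_t$ by~\eqref{eq:W}, and let $b=4\kappa L/\eta_y+2L^2$ and
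\[
A_t=\frac{2\Delta_t}{\eta_x}+2L^2\delta_t^2+\sum_{s<t}\norm{\nabla\Phi(x_s)}^2,\qquad
u_t=y_t+\eta_y\nabla_yf(x_t,y_t)-y^\star(x_t).
\]
Then, for every realization of the noise,
\[
W_{t+1}\le A_t+b\norm{u_t+\eta_y\zeta_{y,t}}^2+2\norm{\zeta_{x,t}}^2
\qquad\text{and}\qquad
A_t+b\norm{u_t}^2\le W_t .
\]
\end{lemma}

\begin{proof}
Write $g=g_{x,t}$, $a=\mu\eta_y\le1$ and $c=4L^2/a$. Then $c$ is the weight of $\delta_t^2$ in $W_t$, and $b=c+2L^2=c(1+a/2)$.

Lemma~\ref{lem:standard}(b) and $2\kappa L\eta_x\le\frac12$ give
\[
\frac{2(\Delta_{t+1}-\Delta_t)}{\eta_x}\le-2\inner{\nabla\Phi(x_t)}{g}+\tfrac12\norm g^2
=\norm{g-\nabla\Phi(x_t)}^2-\norm{\nabla\Phi(x_t)}^2-\tfrac12\norm g^2 .
\]
Since $\norm{g-\nabla\Phi(x_t)}\le L\delta_t+\norm{\zeta_{x,t}}$, it follows that
\begin{equation}\label{eq:primal}
\frac{2\Delta_{t+1}}{\eta_x}+\sum_{s\le t}\norm{\nabla\Phi(x_s)}^2\le A_t+2\norm{\zeta_{x,t}}^2-\tfrac12\norm g^2 .
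\end{equation}
By Lemma~\ref{lem:standard}(a), $\delta_{t+1}\le\norm{u_t+\eta_y\zeta_{y,t}}+\kappa\eta_x\norm g$. Square this using $(r+s)^2\le(1+\frac a2)r^2+(1+\frac2a)s^2$. As $c(1+\frac2a)\kappa^2\eta_x^2\le12(\kappa^2\eta_x/\eta_y)^2\le\frac12$, we get
\begin{equation}\label{eq:dual}
c\,\delta_{t+1}^2\le b\norm{u_t+\eta_y\zeta_{y,t}}^2+\tfrac12\norm g^2 .
\end{equation}
The first claim is the sum of~\eqref{eq:primal} and~\eqref{eq:dual}. The second follows from Lemma~\ref{lem:standard}(c):
\[
b\norm{u_t}^2\le c(1+\tfrac a2)(1-a)\delta_t^2\le c(1-\tfrac a2)\delta_t^2=(c-2L^2)\delta_t^2=W_t-A_t .\qedhere
\]
\end{proof}

\subsubsection{Proof of the complexity bound}

Both $A_t\ge0$ and $u_t$ are determined by the past. Raise the first inequality of Lemma~\ref{lem:step} to the power $p/2$ and split off its last term by subadditivity. Then apply Lemma~\ref{lem:moment} conditionally, with $A=A_t$, $u=\sqrt b\,u_t$ and $Z=\sqrt b\,\eta_y\zeta_{y,t}$:
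\begin{align*}
\E_tW_{t+1}^{p/2}
&\le(A_t+b\norm{u_t}^2)^{p/2}+2(b\eta_y^2)^{p/2}\,\E_t\norm{\zeta_{y,t}}^p+2\,\E_t\norm{\zeta_{x,t}}^p\\
&\le W_t^{p/2}+28\,\kappa^{p/2}\sigma^p/B^{p-1}.
\end{align*}
The last line uses the second inequality of Lemma~\ref{lem:step}, the bound~\eqref{eq:batch}, and $b\eta_y^2=4\kappa L\eta_y+2L^2\eta_y^2\le6\kappa$. By induction,
\[
\E W_{T+1}^{p/2}\le W_1^{p/2}+28\,\kappa^{p/2}\sigma^pT/B^{p-1}.
\]
Since $W_{T+1}\ge\sum_{t\le T}\norm{\nabla\Phi(x_t)}^2$, this proves~\eqref{eq:main}.

For $\eta_y\asymp1/L$ and $\eta_x\asymp1/(\kappa^2L)$ we have $W_1\lesssim\kappa^2R^2$. Choose
\[
T=\big\lceil\kappa^2R^2/\eps^2\big\rceil,\qquad
B=\Big\lceil\big(\kappa^{p/2}\sigma^pT^{1-p/2}\eps^{-p}\big)^{\frac1{p-1}}\Big\rceil .
\]
After division by $T^{p/2}$, the right side of~\eqref{eq:main} is at most $(C\eps)^p$ for an absolute constant $C\ge1$. Replacing $\eps$ by $\eps/C$ gives~\eqref{eq:criterion}. Since $\eps\le\kappa R$, these values of $T$ and $B$ have the orders~\eqref{eq:TB}, and their product gives~\eqref{eq:complexity}. \qed

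\subsection{Proof of Theorem~\ref{thm:c}}\label{app:c}

The next lemma is essentially~\cite[Lemma A.5]{ZXJ} and follows the block argument of~\cite{LJJ}. We prove it in full.

\begin{lemma}\label{lem:gap}
In the setting of Theorem~\ref{thm:c},
\[
\frac1T\sum_{t=1}^T\E\gamma_t\le\Gamma:=\frac{\gamma_1}T+\frac{D^2}{2\eta_yT}+2D\sqrt{\frac{H\eta_x}{\eta_y}}+2H\eta_x+D^{2-p}\sigma^p\eta_y^{p-1}.
\]
\end{lemma}

\begin{proof}
Let $y\in\dom h$, $d=y_{t+1}-y_t$ and $\zeta=\zeta_{y,t}$. Strong convexity of the proximal subproblem, and concavity and smoothness of $f(x_t,\cdot)$, give
\begin{align*}
h(y_{t+1})-h(y)&\le-\inner{g_{y,t}}{y-y_{t+1}}+\frac{\norm{y-y_t}^2-\norm{y-y_{t+1}}^2-\norm d^2}{2\eta_y},\\
f(x_t,y)-f(x_t,y_{t+1})&\le\inner{\nabla_yf(x_t,y_t)}{y-y_{t+1}}+\tfrac L2\norm d^2 .
\end{align*}
Add these, and use $\eta_y\le1/(2L)$ together with
\[
\inner\zeta d-\frac{\norm d^2}{4\eta_y}\le\min\{\eta_y\norm\zeta^2,\,D\norm\zeta\}\le(\eta_y\norm\zeta^2)^{p-1}(D\norm\zeta)^{2-p}.
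\]
The result is
\begin{equation}\label{eq:regret}
\widehat f(x_t,y)-\widehat f(x_t,y_{t+1})\le\frac{\norm{y-y_t}^2-\norm{y-y_{t+1}}^2}{2\eta_y}+\inner\zeta{y_t-y}+D^{2-p}\eta_y^{p-1}\norm\zeta^p .
\end{equation}

Split $\{1,\dots,T\}$ into at most $T/M+1$ consecutive blocks of length at most $M$. In the block starting at $s$, let $y$ be the least-norm maximizer of $\widehat f(x_s,\cdot)$. It is determined by the past, so the inner product in~\eqref{eq:regret} has mean zero. Both $\Phi$ and $\widehat f$ are $G$-Lipschitz in $x$ on $\X$. Hence, for $t$ in this block,
\[
\gamma_{t+1}\le\widehat f(x_t,y)-\widehat f(x_t,y_{t+1})+2G\sum_{k=s}^t\norm{x_{k+1}-x_k}.
\]
The last term has mean at most $2MH\eta_x$, because $\E\norm{x_{k+1}-x_k}\le\eta_x(G+\sigma)$. Telescoping~\eqref{eq:regret} within each block yields
\[
\sum_{t=1}^T\E\gamma_{t+1}\le\Big(\frac TM+1\Big)\frac{D^2}{2\eta_y}+2TMH\eta_x+TD^{2-p}\sigma^p\eta_y^{p-1}.
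\]
Add $\gamma_1$, drop $\E\gamma_{T+1}\ge0$, and take $M=\lceil D/(2\sqrt{H\eta_x\eta_y})\rceil$.
\end{proof}

\subsubsection{Proof of the complexity bound}

Let $v_t=x_t-\eta_x\nabla_xf(x_t,y_t)-x_t^+$. The projection is nonexpansive and fixes $x_t^+$, so
\begin{equation}\label{eq:env1}
\varphi(x_{t+1})\le\Phi(x_t^+)+L\norm{v_t-\eta_x\zeta_{x,t}}^2 .
\end{equation}
Smoothness and $\widehat f(x_t^+,y_t)\le\Phi(x_t^+)\le\Phi(x_t)-L\norm{x_t^+-x_t}^2$ give
\[
\inner{\nabla_xf(x_t,y_t)}{x_t^+-x_t}\le\widehat f(x_t^+,y_t)-\widehat f(x_t,y_t)+\tfrac L2\norm{x_t^+-x_t}^2\le\gamma_t-\frac{\norm{\nabla\varphi(x_t)}^2}{8L}.
\]
Expanding $\norm{v_t}^2$, we obtain
\begin{equation}\label{eq:env2}
\Phi(x_t^+)+L\norm{v_t}^2\le\varphi(x_t)+\frac{\eta_x}4\big(e_t-\norm{\nabla\varphi(x_t)}^2\big),\qquad e_t:=8L\gamma_t+4L\eta_xG^2 .
\end{equation}

Let $K=T(8L\Gamma+4L\eta_xG^2)$, so that $\sum_{t\le T}\E e_t\le K$ by Lemma~\ref{lem:gap}. Define
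\begin{align*}
U_t&=K+\frac4{\eta_x}\big(\varphi(x_t)-\Phi^\star\big)+\sum_{s<t}\norm{\nabla\varphi(x_s)}^2\ \ge K,\\
A'_t&=K+\frac4{\eta_x}\big(\Phi(x_t^+)-\Phi^\star\big)+\sum_{s\le t}\norm{\nabla\varphi(x_s)}^2\ \ge0 .
\end{align*}
Then~\eqref{eq:env1} and~\eqref{eq:env2} read
\[
U_{t+1}\le A'_t+\frac{4L}{\eta_x}\norm{v_t-\eta_x\zeta_{x,t}}^2,\qquad A'_t+\frac{4L}{\eta_x}\norm{v_t}^2\le U_t+e_t .
\]
Both $A'_t$ and $v_t$ are determined by the past. Lemma~\ref{lem:moment}, followed by concavity and $U_t\ge K$, gives
\[
\E_tU_{t+1}^{p/2}\le(U_t+e_t)^{p/2}+8(L\eta_x)^{p/2}\sigma^p\le U_t^{p/2}+K^{p/2-1}e_t+8(L\eta_x)^{p/2}\sigma^p .
\]
Summing over $t$ and using $\varphi(x_1)\le\Phi(x_1)$, we get
\[
\E U_{T+1}^{p/2}\le(4\Delta_1/\eta_x)^{p/2}+2K^{p/2}+8T(L\eta_x)^{p/2}\sigma^p .
\]
Dividing by $T^{p/2}$ and using $G^2\le H$ proves~\eqref{eq:mainc}.

Finally, let $m=3p-2$ and take, up to constants, the step sizes that~\cite[Theorem 3.6]{ZXJ} prescribes for large $T$:
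\begin{equation}\label{eq:stepsc}
\eta_x=\bigg(\frac{(\Delta_1/(LT))^{2p-1}}{(D\sigma)^pH^{p-1}}\bigg)^{1/m},\qquad
\eta_y=\bigg(\frac{D^{3p-4}\Delta_1H}{\sigma^{3p}LT}\bigg)^{1/m}.
\end{equation}
For large $T$ we have $\eta_y\le1/(2L)$. Each of the first three terms on the right of~\eqref{eq:mainc} equals
\begin{equation}\label{eq:lead}
\big((\Delta_1H)^{p-1}(D\sigma)^pL^{2p-1}\big)^{1/m}\,T^{-(p-1)/m}.
\end{equation}
The other four are constant multiples of $T^{-r}$, with
\[
r=1,\qquad r=\frac{3(p-1)}m,\qquad r=\frac{2p-1}m,\qquad r=\frac{p-1}m+\frac{4(p-1)^2}{pm},
\]
respectively. All four exponents exceed $(p-1)/m$, so~\eqref{eq:lead} dominates once $T$ is large. Choosing $T$ to make~\eqref{eq:lead} a small multiple of $\eps^2$ gives~\eqref{eq:complexityc}. \qed

\section{Supplementary Lemmas}\label{app:supp}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Write $y^\star=y^\star(x)$.

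(a) Let $y'=y^\star(x')$. Strong concavity and $\nabla_yf(x,y^\star)=0=\nabla_yf(x',y')$ give
\[
\mu\norm{y^\star-y'}\le\norm{\nabla_yf(x,y^\star)-\nabla_yf(x,y')}=\norm{\nabla_yf(x',y')-\nabla_yf(x,y')}\le L\norm{x-x'}.
\]

(b) Let $v=\nabla_xf(x,y^\star)$. For any $y$, put $r=\norm{y-y^\star}$. Then
\begin{align*}
f(x+d,y)&\le f(x,y)+\inner{\nabla_xf(x,y)}d+\tfrac L2\norm d^2\\
&\le\Phi(x)-\tfrac\mu2r^2+\inner vd+Lr\norm d+\tfrac L2\norm d^2
\le\Phi(x)+\inner vd+\kappa L\norm d^2 .
\end{align*}
Maximizing over $y$ gives the upper bound. Also $\Phi(x+d)\ge f(x+d,y^\star)\ge\Phi(x)+\inner vd-\frac L2\norm d^2$. The two bounds show that $\Phi$ is differentiable at $x$ with gradient $v$.

(c) Let $g=\nabla_yf(x,y)$ and $\gamma=\Phi(x)-f(x,y)$. Strong concavity gives $\inner g{y-y^\star}\le-\gamma-\frac\mu2\norm{y-y^\star}^2$. Smoothness gives $\gamma\ge f(x,y+g/L)-f(x,y)\ge\norm g^2/(2L)$. Therefore
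\[
\norm{y+\eta g-y^\star}^2\le(1-\mu\eta)\norm{y-y^\star}^2-2\eta(1-L\eta)\gamma\le(1-\mu\eta)\norm{y-y^\star}^2 .\qedhere
\]
\end{proof}

\end{document}
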